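# Nonsmooth mixed H₂/H∞ synthesis with structured controllers of unbounded order

Claude

*Autonomous unpublished manuscript*

***Abstract*— Apkarian, Noll and Rondepierre showed that the accumulation points of a nonsmooth method for mixed H₂/H∞ synthesis are critical among controllers of one fixed order. We remove the bound on the order, using a modified method whose subproblems are finite semidefinite programs. Every weak limit of a bounded, uniformly stable subsequence of iterates is a Fritz John point, or a critical point of the constraint violation, among structured controllers of all orders. For decentralized control with a regular H∞ channel, no hypothesis on the iterates is needed if one feedthrough matrix of the H₂ channel vanishes, or if both have full rank and the initial controller is feasible and strictly proper. Limits then exist and are stabilizing. At a feasible limit, no station can lower the H₂ norm and satisfy the H∞ bound strictly by any change of its own linear time-invariant controller. These properties hold up to ε for one of the first O(ε⁻²) iterates.**

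***Index Terms*— Mixed H₂/H∞ synthesis, structured controllers, decentralized control, nonsmooth optimization, weak convergence.**

## I. Introduction

Mixed H₂/H∞ synthesis minimizes the H₂ norm of one closed-loop channel under a bound on the H∞ norm of another. Apkarian, Noll and Rondepierre [1] treat it by descent on a progress function due to Polak [2]. Their Theorem 2 states that each accumulation point is a Fritz John point or a critical point of the constraint violation. It assumes a fixed controller order, two conditions which bound the iterates, and finitely many peak frequencies with a continuous finite extension. The accumulation point is tacitly taken to be stabilizing.

Fixing the order is a real restriction, since optimal mixed controllers need not be rational [3]. The bundle method in [4], the methods for infinite-dimensional plants in [5], [6], and the complexity bounds for Fritz John points in [7] all keep finitely many decision variables.

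Guarantees against controllers of all orders are known when the Youla parameter makes the problem convex [8], [9], [10], which includes quadratically invariant structures [11]. Recent global results for policy search also rest on hidden convexity. They concern centralized H∞ control [12], [13] and a Riccati upper bound for the mixed state feedback cost [14]. For general decentralized structures, [15] approximates the best ℓ₁ performance by solving nonconvex programs globally. Optimality conditions over analytic functions are studied in [16].

Local methods in function spaces can be analyzed by consistent approximations [2], but that theory concerns accumulation points in norm. Bounded sequences in H∞ generally have only weak accumulation points, and criticality can be lost in a weak limit. We overcome this by smoothing the current controller before linearizing at it, with the amount of smoothing tied to the step size. Smoothing by dilation is a classical approximation device; compare [9]. Here it serves to make the weak limits of a nonconvex descent method critical. We know of no earlier result of this kind for structured synthesis.

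Theorem 1 proves criticality of weak limits of bounded, uniformly stable subsequences, with no assumption on peaks or multiplicities. It gives a rate when the bounds hold for all iterates. At fixed order it recovers the conclusion of [1, Theorem 2] for the modified method. Theorems 2 and 3 remove all hypotheses on the iterates for decentralized controllers of free order, assuming a regular H∞ channel and one of the feedthrough conditions in the abstract. They also strengthen criticality to a global property for each station, a form of person-by-person optimality [17].

Section II sets up the problem, and section III develops the local model. Section IV contains the algorithm and its convergence proof. Decentralized control is treated in section V and practical points in section VI.

## II. Problem settings

The plant is that of [1]:

$$\begin{aligned}\dot x&=Ax+B_\infty w_\infty+B_2w_2+Bu, & z_\infty&=C_\infty x+D_\infty w_\infty+D_{\infty u}u,\\ y&=Cx+D_{y\infty}w_\infty+D_{y2}w_2, & z_2&=C_2x+D_{2u}u.\end{aligned}\tag{1}$$

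We regard transfer matrices as functions of $\zeta=(1-s)/(1+s)$ in the unit disc. The space $H_\infty$ consists of the bounded analytic matrix functions with real Taylor coefficients. A rational matrix is *stable* if it has no pole in the closed disc. We write $|\cdot|$ for the spectral norm and $\|G\|_2^2$ for the sum of the squared Frobenius norms of the Taylor coefficients of $G$. Put

$$T_\infty=T_{w_\infty\to z_\infty},\qquad T_2=\tfrac{1+s}{\sqrt2}\,T_{w_2\to z_2},$$

so that $\|T_2\|_2$ is the usual H₂ norm of the second channel.

A *structure* is a sequence of real matrix subspaces $\mathcal S_0,\mathcal S_1,\dots$ It defines the parameter space

$$\mathbb E=\Big\{X=\sum_{n\ge0}X^{(n)}\zeta^n\in H_\infty:\ X^{(n)}\in\mathcal S_n\text{ for all }n\Big\}.$$

We assume that the closed loop has the following form.

**(A)** There are stable rational matrices $\Delta_0,\Delta_1$ such that, with $\Delta(X)=\Delta_0+\Delta_1X$, the set of stabilizing parameters is $\mathcal D=\{X\in\mathbb E:\Delta(X)^{-1}\in H_\infty\}$. For $\nu\in\{2,\infty\}$, $T_\nu(X)$ is a finite sum of products whose factors are $X$, $\Delta(X)^{-1}$ and fixed stable rational matrices.

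The program is

$$\text{minimize } f(X)=\|T_2(X)\|_2^2\quad\text{subject to}\quad g(X)=\|T_\infty(X)\|_\infty^2\le\gamma^2,\quad X\in\mathcal D.\tag{2}$$

Two cases are of main interest.

*Fixed order.* As in [1], let the matrix $K$ of state-space data range over an affine space $K_1+\mathcal S_0$ on which $D_{2u}D_KD_{y2}=0$, where $K_1$ is stabilizing. Take $X=K-K_1$ and $\mathcal S_n=\{0\}$ for $n\ge1$. Closing the loop with $K_1$ puts each channel in the form

$$R+UXV+UXWX(I-WX)^{-1}V,$$

with stable rational $R,U,V,W$ and strictly proper $W$. The determinant of $\Delta=I-WX$ is the quotient of the two closed-loop characteristic polynomials, so $\mathcal D$ is the stabilizing set. In the H₂ channel, $R$ is strictly proper and $U(\infty)XV(\infty)=0$. Expanding $U$ and $V$ about their values at $s=\infty$ leaves in each term a strictly proper fixed factor, which absorbs $1+s$. Hence (A) holds.

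*Decentralized controllers of free order.* Partition $u$ and $y$ among $q$ stations, and let $K=\operatorname{diag}(K^1,\dots,K^q)=ND^{-1}$, with block diagonal coprime $N,D\in H_\infty$. Every proper rational decentralized controller has this form. The parameter is $X=\begin{bmatrix}N\\D\end{bmatrix}$, and every $\mathcal S_n$ is the space of such block diagonal pairs.

Let $(A,B)$ be stabilizable and $(C,A)$ detectable. We use the observer-based Youla parametrization [18], [19]. It provides a stable rational matrix $\Gamma=\begin{bmatrix}\Gamma_1\\ \Gamma_2\end{bmatrix}$, with stable inverse and equal to $I$ at $s=\infty$, such that $K$ is internally stabilizing if and only if $\Delta(X)=\Gamma_2X$ is invertible in $H_\infty$. In that case

$$T_{w_\nu\to z_\nu}=R_\nu+U_\nu QV_\nu,\qquad Q=Q(X)=\Gamma_1X\Delta(X)^{-1}.\tag{3}$$

Here $R_\nu,U_\nu,V_\nu$ are stable rational, and at $s=\infty$ we have $R_2=0$, $U_\nu=D_{\nu u}$, $V_\nu=D_{y\nu}$.

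Every $X\in\mathcal D$ defines a controller. Indeed, $X$ is left invertible, and $D=\Delta(X)+O(1/|s|)$ has a bounded inverse for large $|s|$. If $D_{2u}=0$ or $D_{y2}=0$, then (3) gives (A).

## III. Nonsmooth optimization method

### A. Local model and optimality conditions

Fix $\mu>0$. The progress function of [1] is

$$F(Y;X)=\max\{f(Y)-a(X),\ g(Y)-b(X)\},$$

where $a(X)=f(X)+\mu[g(X)-\gamma^2]_+$ and $b(X)=\max\{g(X),\gamma^2\}$. Note that $F(X;X)=0$.

The maps $T_\nu$ are smooth on the open set $\mathcal D$. Define

$$m_\nu(Y,H)=\|T_\nu(Y)+T_\nu'(Y)H\|_\nu^2,$$

$$\widetilde F(Y,H;X)=\max\{m_2(Y,H)-a(X),\ m_\infty(Y,H)-b(X)\}.$$

These functions are convex in $H$, and $\widetilde F(Y,0;X)=F(Y;X)$. Our optimality function is

$$\theta(X)=\inf\{\widetilde F(X,H;X):H\in\mathbb E,\ \|H\|_\infty\le1\}\le0.$$

A feasible $X$ is *qualified* if $m_\infty(X,H)<\gamma^2$ for some $H\in\mathbb E$. This is the condition "$g(X)<\gamma^2$ or $0\notin\partial g(X)$" of [1, Lemma 2].

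**Lemma 1:** We have $\theta(X)=0$ if and only if there is $\tau\in[0,1]$ such that

$$\tau\,[m_2(X,H)-a(X)]+(1-\tau)\,[m_\infty(X,H)-b(X)]\ge0\quad\text{for all }H\in\mathbb E.\tag{4}$$

In that case one of the following holds.

i. $X$ is infeasible, $\tau=0$, and $0\in\partial g(X)$. Thus $X$ is a critical point of the constraint violation.

ii. $X$ is a feasible Fritz John point of (2). If it is qualified, then $\tau>0$ and $X$ is a KKT point.

*Proof:* Clearly (4) implies $\theta(X)=0$. Conversely, if $\theta(X)=0$, convexity gives $\widetilde F(X,\cdot\,;X)\ge0$ on all of $\mathbb E$. The pairs which dominate $(m_2(X,H)-a(X),\,m_\infty(X,H)-b(X))$ for some $H$ then form a convex set disjoint from the open negative quadrant. Separation gives (4).

At $H=0$ both brackets in (4) are nonpositive, so both terms vanish. This gives complementary slackness, and $\tau=0$ if $X$ is infeasible. It also shows that $H=0$ minimizes the left side of (4). By the chain rule for a convex function composed with a smooth map, $0\in\tau f'(X)+(1-\tau)\partial g(X)$. Finally, (4) with $\tau=0$ contradicts qualification. ■

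To pass to limits we use the sets

$$\mathcal B_M=\{X\in\mathcal D:\|X\|_\infty\le M,\ \|\Delta(X)^{-1}\|_\infty\le M\}.$$

A sequence in $\mathcal B_M$ is called bounded and uniformly stable. It *converges weakly* if it converges uniformly on compact subsets of the open disc.

**Lemma 2:** Every sequence in $\mathcal B_M$ has a subsequence which converges weakly to some $\hat X\in\mathcal B_M$. Along any such subsequence, $T_\nu(X_j)\to T_\nu(\hat X)$ locally uniformly, $f(\hat X)\le\liminf f(X_j)$ and $g(\hat X)\le\liminf g(X_j)$.

*Proof:* Apply Montel's theorem to $X_j$ and $\Delta(X_j)^{-1}$. Products and Taylor coefficients pass to the limit. Lower semicontinuity follows from pointwise convergence for $g$, and from Fatou's lemma applied to the coefficients for $f$. ■

The condition $\theta=0$ is not preserved by weak limits. For example, take scalar $X$, with $\Delta=1$, $T_2=X$, $T_\infty=X^2-1$ and $\gamma=1$. At $X_j=\sqrt{1+\zeta^j}$, the linearized H∞ channel is $\zeta^j+2X_jH$, which tends to $-1$ as $\zeta^j\to-1$. Hence $\theta(X_j)=0$ for every $j$. The weak limit $X=1$ is strictly feasible and is not critical for $f$. An algorithm must therefore do more than drive $\theta$ to zero.

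### B. Smoothing and tangent program

For a level $k\ge1$ put

$$t=2^{-k},\qquad r=1-t^2,\qquad d=3k4^k,\qquad \Pi_kX=\sum_{n=0}^{d}r^nX^{(n)}\zeta^n.$$

The operator $\Pi_k$ maps $\mathbb E$ into its subspace $\mathbb E_k$ of polynomials of degree at most $d$. Let $\Omega_k$ be the set of roots of unity of order dividing $2^{k+3}d$. Let $\widetilde F_k$ be $\widetilde F$ with the supremum over the unit circle in $m_\infty$ replaced by the maximum over $\Omega_k$.

If $\Pi_kX\in\mathcal D$, the tangent program at level $k$ is

$$\min\ \widetilde F_k(\Pi_kX,H;X)\quad\text{subject to}\quad H\in\mathbb E_k,\quad |H(\zeta)|\le2\ \ (\zeta\in\Omega_k).\tag{5}$$

This is a finite semidefinite program without Lyapunov variables. Let $H_k$ be feasible for (5) and within $t$ of its optimal value. The *trial point* is

$$X^{[k]}=\Pi_kX+tH_k.$$

Below, $c$ denotes constants which depend only on $M$ and the data in (A). They may change from line to line.

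**Lemma 3:** For every $M$ there is $k_0$ such that the following hold for $X\in\mathcal B_M$, $k\ge k_0$ and $Y=\Pi_kX$.

i. If $H\in\mathbb E$ and $\|H\|_\infty\le3$, then $Y+tH\in\mathcal D$ and $\|T_\nu(Y+tH)\|_\nu^2\le m_\nu(Y,tH)+ct^2$.

ii. If $H\in\mathbb E$ and $\|H\|_\infty\le1$, then $\Pi_kH$ is feasible for (5) and $m_\nu(Y,\Pi_kH)\le m_\nu(X,H)+ct^2$.

iii. If $H$ is feasible for (5), then $\|H\|_\infty\le3$ and $\widetilde F(Y,H;X)\le\widetilde F_k(Y,H;X)+ct$.

*Proof:* By (A), $T_\nu(X)(\zeta)=\Phi_\nu(\zeta,X(\zeta))$ for a rational function $\Phi_\nu$. For $|\zeta|<1$ the point $(\zeta,X(\zeta))$ lies in the compact set

$$Z_M=\{(\zeta,x):|\zeta|\le1,\ |x|\le M,\ |(\Delta_0(\zeta)+\Delta_1(\zeta)x)^{-1}|\le M\}.$$

Choose $\rho>0$ so that $\Phi_\nu$ and $(\Delta_0+\Delta_1x)^{-1}$ are holomorphic and bounded, with bounded derivatives up to order three, on the $\rho$-neighborhood of $Z_M$. Put

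$$\Psi_\nu(\zeta,x,h)=\Phi_\nu(\zeta,x)+\partial_x\Phi_\nu(\zeta,x)h.$$

For $G\in H_\infty$, Cauchy's estimate and $e^3>16$ give

$$\|\Pi_kG-G(r\,\cdot)\|_\infty\le\frac{r^d}{1-r}\|G\|_\infty\le4^ke^{-3k}\|G\|_\infty\le t^2\|G\|_\infty.\tag{6}$$

Thus $(\zeta,Y(\zeta))$ is within $ct^2$ of $(r\zeta,X(r\zeta))\in Z_M$. For large $k$, the segment from $(\zeta,Y(\zeta))$ to $(\zeta,Y(\zeta)+tH(\zeta))$ lies in the ball of radius $\rho$ about that point. Hence $Y+tH\in\mathcal D$, and Taylor's formula gives, pointwise,

$$|T_\nu(Y+tH)-T_\nu(Y)-tT_\nu'(Y)H|\le ct^2|H|^2.\tag{7}$$

All the functions involved are bounded by $c$, so i follows.

For ii, (6) gives $\|\Pi_kH\|_\infty\le2$ and

$$|\Psi_\nu(\zeta,Y(\zeta),\Pi_kH(\zeta))-\Psi_\nu(r\zeta,X(r\zeta),H(r\zeta))|\le ct^2.$$

The second term is the analytic function $T_\nu(X)+T_\nu'(X)H$ evaluated at $r\zeta$. Dilation increases neither its H₂ norm nor its H∞ norm. This proves ii.

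For iii, every point of the circle is within arc length $t/(2d)$ of $\Omega_k$. Bernstein's inequality $\|dH/d\zeta\|_\infty\le d\|H\|_\infty$ gives $\|H\|_\infty\le2+\frac t2\|H\|_\infty$, so $\|H\|_\infty\le3$. Applied to both $Y$ and $H$, it bounds the derivative of $\Psi_\infty(\zeta,Y(\zeta),H(\zeta))$ on the circle by $cd$. The error due to the grid is therefore at most $ct$. ■

**Proposition 1:** Let $X\in\mathcal B_M$ and $k\ge k_0$. Then $X^{[k]}\in\mathcal D$, and for every $H\in\mathbb E$ with $\|H\|_\infty\le1$,

$$F(X^{[k]};X)\le t\,\widetilde F(\Pi_kX,\Pi_kH;X)+ct^2.\tag{8}$$

In particular,

$$F(X^{[k]};X)\le t\,\theta(X)+ct^2.\tag{9}$$

*Proof:* Put $Y=\Pi_kX$. By Lemma 3.iii, Lemma 3.i applies to $H_k$. Together with convexity it gives

$$F(X^{[k]};X)\le\widetilde F(Y,tH_k;X)+ct^2\le(1-t)F(Y;X)+t\widetilde F(Y,H_k;X)+ct^2.$$

Lemma 3.ii with $H=0$ gives $F(Y;X)\le ct^2$. Since $\Pi_kH$ is feasible for (5) and $\widetilde F_k\le\widetilde F$, Lemma 3.iii gives

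$$\widetilde F(Y,H_k;X)\le\widetilde F(Y,\Pi_kH;X)+ct.$$

This proves (8). To obtain (9), apply Lemma 3.ii and take the infimum over $H$. ■

Apart from the two numbers $a(X)$ and $b(X)$, the right side of (8) depends on only finitely many Taylor coefficients of $X$. This is why it survives a weak limit.

## IV. Nonsmooth descent algorithm

The algorithm replaces the line search of [1] by a search over levels.

**Algorithm 1.** Nonsmooth descent with smoothing

Require: $\gamma$, $\mu>0$ and a rational $X_1\in\mathcal D$.

1. **for** $j=1,2,\dots$ **do**
2. **Tangent programs.** For each $k\ge1$ with $4^k\le4j$, compute $X_j^{[k]}$. Discard the level if $\Pi_kX_j$ or $X_j^{[k]}$ is not in $\mathcal D$.
3. **Update.** Let $X_{j+1}$ minimize $F(\cdot\,;X_j)$ among $X_j$ and the remaining trial points.
4. **Normalization (optional).** Replace $X_{j+1}$ by another rational parameter in $\mathcal D$ for the same controller.
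5. **end for**

Iteration $j$ solves $O(\log(j+1))$ semidefinite programs. Its trial points have degree at most $12j\log_4(4j)$.

**Theorem 1:** Assume (A), and let $X_j$ be generated by Algorithm 1.

i. Suppose a subsequence lies in some $\mathcal B_M$ and converges weakly to $\hat X$. Then $\hat X\in\mathcal D$ and $\theta(\hat X)=0$. Thus $\hat X$ is a Fritz John point of (2), or a critical point of the constraint violation, relative to the whole space $\mathbb E$. If some iterate is feasible, so is $\hat X$.

ii. If in addition $\hat X$ is qualified, it is a KKT point, and $\|T_2(X_j)-T_2(\hat X)\|_2\to0$ along the subsequence.

iii. If all iterates lie in $\mathcal B_M$, then $\theta(X_j)\to0$, and for every $J\ge1$,

$$\min_{J\le j<2J}|\theta(X_j)|\le cJ^{-1/2}.$$

*Proof:* Put $\delta_j=-F(X_{j+1};X_j)\ge0$. If $X_j$ is infeasible, then $g(X_{j+1})\le g(X_j)-\delta_j$. If $X_j$ is feasible, then so is $X_{j+1}$, and $f(X_{j+1})\le f(X_j)-\delta_j$. Since $f,g\ge0$,

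$$\sum_j\delta_j\le g(X_1)+f(X_{j_*})<\infty,\tag{10}$$

where $j_*$ is the first feasible index. The last term is omitted if there is none.

i. Lemma 2 gives $\hat X\in\mathcal B_M$ and the claim on feasibility. The functions $a$ and $b$ are bounded on $\mathcal B_M$. Take any further subsequence along which $a(X_j)\to a^*$ and $b(X_j)\to b^*$. Lemma 2 gives $a^*\ge a(\hat X)$ and $b^*\ge b(\hat X)$.

Fix $H\in\mathbb E$ with $\|H\|_\infty\le1$, and fix $k\ge k_0$. For large $j$ the algorithm tries level $k$, so (8) gives

$$-\delta_j\le t\,\widetilde F(\Pi_kX_j,\Pi_kH;X_j)+ct^2.$$

Now $\delta_j\to0$, and $\Pi_kX_j\to\Pi_k\hat X\in\mathcal D$ in norm. Let $j\to\infty$ and apply Lemma 3.ii at $\hat X$. This yields

$$0\le t\max\{m_2(\hat X,H)-a^*,\ m_\infty(\hat X,H)-b^*\}+ct^2.$$

Dividing by $t$ and letting $k\to\infty$, we obtain

$$\max\{m_2(\hat X,H)-a^*,\ m_\infty(\hat X,H)-b^*\}\ge0\qquad(\|H\|_\infty\le1).\tag{11}$$

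Replacing $a^*,b^*$ by $a(\hat X),b(\hat X)$ cannot decrease the left side. Hence $\theta(\hat X)=0$, and Lemma 1 applies.

ii. The KKT property follows from Lemma 1. Choose $H$ with $m_\infty(\hat X,H)<\gamma^2$. By convexity, $m_\infty(\hat X,\sigma H)<\gamma^2\le b^*$ for $0<\sigma\le1$. For small $\sigma$, (11) therefore forces $m_2(\hat X,\sigma H)\ge a^*$. Letting $\sigma\to0$ gives $f(\hat X)\ge a^*$.

Since $a\ge f$ and the further subsequence was arbitrary, $\limsup f(X_j)\le f(\hat X)$ along the original subsequence. By Lemma 2, $T_2(X_j)$ converges weakly to $T_2(\hat X)$ in the Hilbert space $H_2$, and the norms converge. The convergence is therefore strong.

iii. By (9), whenever $k\ge k_0$ and $4^k\le4j$,

$$|\theta(X_j)|\le\delta_j/t+ct.\tag{12}$$

Letting $j\to\infty$ and then $k\to\infty$ proves $\theta(X_j)\to0$.

For $J\ge4^{k_0}$, choose $k$ with $J<4^k\le4J$ and average (12) over $J\le j<2J$. The sum (10) is at most $c$, so the average is at most $c/(tJ)+ct\le cJ^{-1/2}$. Smaller $J$ are covered by enlarging $c$, since $\theta$ is bounded on $\mathcal B_M$. ■

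At fixed order, $\Pi_k$ is the identity, and any subsequence converging to a stabilizing controller lies in some $\mathcal B_M$. Part i then gives the conclusion of [1, Theorem 2] at every stabilizing accumulation point, without the assumptions on peak frequencies.

## V. Decentralized controllers

### A. Regular plants

We now use the decentralized parametrization of section II and the standard regularity condition of H∞ theory.

**(R)** $D_{\infty u}$ has full column rank and $D_{y\infty}$ has full row rank. For every real $\omega$, the matrices

$$\begin{bmatrix}A-i\omega I&B\\C_\infty&D_{\infty u}\end{bmatrix},\qquad\begin{bmatrix}A-i\omega I&B_\infty\\C&D_{y\infty}\end{bmatrix}$$

have full column rank and full row rank, respectively.

Under (R), $U_\infty$ has full column rank and $V_\infty$ has full row rank on the whole unit circle [19].

Call $X$ *normalized* if $X^HX=I$ on the circle. Spectral factorization, applied to each station, normalizes any rational $X\in\mathcal D$ without changing its controller [18].

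**Lemma 4:** Under (R), for every $\beta$ there is $M$ such that all normalized $X\in\mathcal D$ with $g(X)\le\beta$ lie in $\mathcal B_M$.

*Proof:* On the circle, $U_\infty$ has a bounded left inverse and $V_\infty$ a bounded right inverse. Thus (3) bounds $\|Q\|_\infty$ in terms of $\beta$. Moreover $\|X\|_\infty=1$, and

$$\|\Delta(X)^{-1}\|_\infty=\|X\Delta(X)^{-1}\|_\infty=\Big\|\Gamma^{-1}\begin{bmatrix}Q\\I\end{bmatrix}\Big\|_\infty.\qquad■$$

The next lemma expresses the familiar convexity of the problem faced by a single station; compare [11].

**Lemma 5:** Suppose $X,Y\in\mathcal D$ differ in one station only. Then $H=(Y-X)\Delta(Y)^{-1}\Delta(X)$ belongs to $\mathbb E$, and

$$T_\nu(Y)=T_\nu(X)+T_\nu'(X)H,\qquad\nu=2,\infty.$$

*Proof:* Put $G=Y-X$. Then $H=G-G\Delta(Y)^{-1}\Gamma_2G$ is supported on the rows and columns of that station, so $H\in\mathbb E$. Since $(\Gamma_1-Q(X)\Gamma_2)X=0$,

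$$Q(Y)-Q(X)=(\Gamma_1-Q(X)\Gamma_2)G\Delta(Y)^{-1}=(\Gamma_1-Q(X)\Gamma_2)H\Delta(X)^{-1}=Q'(X)H.$$

Both channels are affine in $Q$, by (3). ■

A *unilateral change* of a controller replaces one station by any other controller having coprime factors in $H_\infty$, in such a way that the loop is stable. The replacement may be unstable, irrational, or far from the original.

**Theorem 2:** Assume (R), and assume $D_{2u}=0$ or $D_{y2}=0$. Start Algorithm 1 from any rational stabilizing decentralized controller, and normalize every iterate, including the first. Then the following hold.

i. Weak accumulation points exist. Each defines a stabilizing decentralized controller $\hat K$, and all conclusions of Theorem 1 hold.

ii. If $\hat K$ is infeasible, no unilateral change lowers $g$. If $\hat K$ is feasible, every unilateral change $K'$ with $g(K')<\gamma^2$ satisfies $f(K')\ge f(\hat K)$. If $\hat K$ is qualified, this also holds when $g(K')=\gamma^2$.

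iii. There is $c_1$, depending only on the problem data, $\mu$ and the initial controller, with the following property. For $0<\varepsilon<1/2$, one of the first $c_1\varepsilon^{-2}$ iterates has $|\theta|\le\varepsilon$ and defines a controller $K$ of order at most $c_1\varepsilon^{-2}\log(1/\varepsilon)$ such that

$$F(K';K)\ge-\varepsilon\quad\text{for every rational unilateral change }K'\text{ of }K.$$

*Proof:* Descent gives $b(X_{j+1})\le b(X_j)$. Lemma 4 with $\beta=b(X_1)$ puts all iterates in one set $\mathcal B_M$. Lemma 2 and Theorem 1 now give i.

For ii, insert the direction of Lemma 5 into (4):

$$\tau\,[f(K')-a(\hat K)]+(1-\tau)\,[g(K')-b(\hat K)]\ge0.$$

The three claims follow, since $\tau=0$ at an infeasible point and $\tau>0$ at a qualified one.

For iii, let $X$ be an iterate with controller $K$, and let $K'$ be a rational unilateral change with $F(K';K)<0$. Then $g(K')\le\beta$. Hence $K'$ has a normalized parameter $Y\in\mathcal B_M$ which differs from $X$ in one station. The direction $H$ of Lemma 5 satisfies $\|H\|_\infty\le c$, where we may take $c\ge1$. By convexity,

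$$\theta(X)\le\widetilde F(X,H/c;X)\le\widetilde F(X,H;X)/c=F(K';K)/c.$$

Thus $F(K';K)\ge c\,\theta(X)$ for every rational unilateral change. Apply Theorem 1.iii with $J$ a large multiple of $\varepsilon^{-2}$. The order bound follows because polynomial factors of degree $d$ define a controller of McMillan degree at most $d\dim y$. ■

With one station, ii is a statement of global optimality, which convex methods also provide [8], [10]. With several stations the problem is in general nonconvex. The limit then satisfies both the joint Fritz John condition and the global conditions in ii, provided it is feasible.

### B. Strictly proper controllers

Theorem 2 excludes the usual LQG case, in which $D_{2u}$ has full column rank and $D_{y2}$ has full row rank. A finite H₂ norm then requires a strictly proper controller, and dilation does not preserve strict properness. We correct the smoothing at $\zeta=-1$, which corresponds to $s=\infty$.

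Write $\|G\|_*=\sqrt2\,\|G/(1+\zeta)\|_2$ for the H₂ norm of $G$ as a function of $s$. Put $X_\circ=\begin{bmatrix}0\\I\end{bmatrix}$. We make four changes.

- The space $\mathbb E$ consists of the block diagonal pairs $G$ with $\|G\|:=\max\{\|G\|_\infty,\|G\|_*\}<\infty$. Bounds on directions, including the one defining $\theta$, use this norm.
- Parameters, including those of unilateral changes, lie in $X_\circ+\mathbb E$. This class contains factors of every strictly proper rational decentralized controller. The set $\mathcal B_M$ also requires $\|X-X_\circ\|_*\le M$.
- We let $T_2=T_{w_2\to z_2}$ and measure it in $\|\cdot\|_*$.
- We use $r=1-t^4$ and $d=14k16^k$. For $G\in\mathbb E$, $\Pi_kG$ is the truncated dilation minus its value at $-1$, and $\Pi_k(X_\circ+G)=X_\circ+\Pi_kG$. Program (5) receives the additional constraint $\|H\|_*\le2$.

**Theorem 3:** Assume (R), and let $D_{2u}$ have full column rank and $D_{y2}$ full row rank. Start from a feasible, strictly proper, rational stabilizing decentralized controller. Run Algorithm 1 with the changes above and normalized iterates. Then the conclusions of Theorem 2 hold, with order bound $c_1\varepsilon^{-4}\log(1/\varepsilon)$ in iii.

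*Proof:* We establish Lemmas 3 and 4 in the new setting.

*Step 1: smoothing estimates.* Put $S_rG=G(r\,\cdot)-G(-r)$. For any $G$ with $\|G\|<\infty$, we claim

$$|G(-r)|\le t^2\|G\|_*,\qquad\|S_rG\|_*\le\|G\|_*,\qquad\|\Pi_kG-S_rG\|\le ct^2\|G\|_\infty.\tag{13}$$

Write $G=(1+\zeta)G_1$. The first inequality follows from $|G_1(-r)|\le(1-r^2)^{-1/2}\|G_1\|_2$.

The second is the dilation inequality for local Dirichlet integrals [20]. To verify it, let $L$ be the backward shift. Then

$$\frac{S_rG(\zeta)}{1+\zeta}=r\big[(I+L)(I+rL)^{-1}G_1\big](r\zeta).$$

By von Neumann's inequality, the operator in brackets has norm at most $2/(1+r)$, and $2r/(1+r)\le1$.

For the third, use $\|\zeta^n-(-1)^n\|\le2n$ and

$$\sum_{n>d}nr^n\le r^{d/2}\sum_{n\ge1}nr^{n/2}\le ce^{-7k}t^{-8}\le ct^2.$$

*Step 2: Lemma 3.* By (13), $\Pi_k$ still differs from dilation by at most $ct^2$ in the H∞ norm on bounded sets. Also $\|\Pi_kH\|\le2$ when $\|H\|\le1$ and $k$ is large. The arguments for stability, for the H∞ channel and for the grid are therefore unchanged.

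For the H₂ channel, write

$$\Psi=\Psi_2,\qquad p(\zeta)=(\zeta,X(\zeta),H(\zeta)),\qquad p_\circ=(-1,X_\circ,0).$$

Since $X(\zeta)\to X_\circ$ as $\zeta\to-1$ radially, we have $(-1,X_\circ)\in Z_M$. By (3), $\Psi(p_\circ)=0$. Hence $|\Psi(p)|\le c|p-p_\circ|$, by the Lipschitz bound near $p_\circ$ and boundedness elsewhere. The same holds with $Y$ in place of $X$. The linearized channels are thus bounded in $\|\cdot\|_*$, and the pointwise estimate (7) gives Lemma 3.i.

For Lemma 3.ii, put $\Theta=\Psi\circ p$, $e=p(-r)-p_\circ$ and $v=S_r(p-p_\circ)$. By (13), $|e|\le ct^2$ and $\|v\|_*\le c$. We have

$$S_r\Theta-\Psi(p_\circ+v)=\Psi(p_\circ+e+v)-\Psi(p_\circ+e)-\Psi(p_\circ+v)+\Psi(p_\circ).$$

The right side is bounded pointwise by $c|e||v|$. Where $|v|\le\rho/2$, this follows from the bound on the second derivative near $p_\circ$. Elsewhere, pair the terms whose arguments differ by $e$ and use the first derivative near $p_\circ$ and near $p(r\zeta)=p_\circ+e+v$. Consequently,

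$$\|\Psi(p_\circ+v)\|_*\le\|\Theta\|_*+ct^2.$$

Finally, $(\zeta,\Pi_kX,\Pi_kH)$ differs from $p_\circ+v$ by at most $ct^2$ in both norms, by (13). The pointwise Lipschitz bound on $\Psi$ now gives Lemma 3.ii.

*Step 3: Lemma 4.* Let $X$ be rational and normalized, with $X(-1)=X_\circ$, $g(X)\le\gamma^2$ and $f(X)\le f(X_1)$. The value at $-1$ can always be arranged by a constant orthogonal factor in each station. In this step, constants depend only on the plant, $\gamma$ and $f(X_1)$.

The proof of Lemma 4 bounds $\|Q\|_\infty$ and $\|\Delta(X)^{-1}\|_\infty$. It remains to bound $\|X-X_\circ\|_*$.

At high frequencies, $U_2$ has a bounded left inverse and $V_2$ a bounded right inverse. Using (3) there and the H∞ bound at the other frequencies gives $\|Q\|_*\le c$. Since $\Gamma-I$ is strictly proper and $\Gamma_1X=Q\Delta(X)$, it follows that $\|N\|_*\le c$. For the same reason there is $R_0>0$, independent of $X$, such that $|D^{-1}|\le c$ on

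$$\mathcal O=\{s:\operatorname{Re}s\ge0,\ |s|\ge R_0\}.$$

The function $h=-\log|\det D|$ is harmonic inside $\mathcal O$, with $0\le h\le c$. On the part of the imaginary axis in $\mathcal O$ we have $I-N^HN=D^HD\succeq c^{-2}I$. Therefore $h\le c\operatorname{Tr}(N^HN)$ there.

Let $\mathcal P$ be the Poisson integral of $\operatorname{Tr}(N^HN)$ in the right half-plane. The positive harmonic function $\operatorname{Re}(1+s)^{-1}$ is bounded away from zero on the semicircle $|s|=R_0$. The maximum principle for bounded harmonic functions gives

$$h(s)\le c\big(\mathcal P(s)+\operatorname{Re}(1+s)^{-1}\big)\quad\text{on }\mathcal O.$$

For real $s$ we have $\mathcal P(s)\le2\|N\|_*^2/s$, and so $h(s)\le c/s$. Writing $D=I-A_1/s+O(s^{-2})$, we obtain $\operatorname{Tr}A_1=\lim_{s\to+\infty}s\,h(s)\le c$.

Since $X$ is normalized, the residue theorem gives

$$\|X-X_\circ\|_*^2=\frac1\pi\int_{-\infty}^{\infty}\operatorname{Re}\operatorname{Tr}(I-D(i\omega))\,d\omega=\operatorname{Tr}A_1\le c.$$

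*Step 4: conclusion.* All iterates are feasible and satisfy $f\le f(X_1)$. So does every rational competitor $K'$ with $F(K';K)<0$, where $K$ is an iterate. By Step 3, their normalized parameters lie in one set $\mathcal B_M$.

The norm $\|\cdot\|_*$ is a Hilbert norm and is weakly lower semicontinuous. The operator $\Pi_k$ still depends on finitely many Taylor coefficients. The direction of Lemma 5 satisfies $\|H\|\le c\|Y-X\|$ for $X,Y\in\mathcal B_M$. With these facts, the proofs of Lemmas 1, 2 and 5, Proposition 1, and Theorems 1 and 2 apply as written. At iteration $j$ the degree is now $O(j^2\log(j+1))$, which gives the stated order. ■

## VI. Some practical aspects

### A. Stopping criteria

Although $\theta$ is an infimum over all orders, a finite program bounds it. If $X\in\mathcal B_M$, $k\ge k_0$ and $v_k$ is the value of (5), then Lemma 3.ii gives

$$v_k-c4^{-k}\le\theta(X)\le0.$$

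One may also limit the order by trying no level above some $k\ge k_0$. If the iterates stay in $\mathcal B_M$, then (12) gives $\limsup_j|\theta(X_j)|\le c2^{-k}$.

### B. Peak frequencies

The finite peak assumption of [1] could not have been kept at free order. The following observation, in the spirit of [3], explains why.

**Proposition 2:** Assume (A), with $\mathcal S_n$ independent of $n$. Let $X\in\mathcal D$ be rational and qualified, and suppose $|T_\infty(X)|$ attains its maximum at only finitely many points of the circle. If $\theta(X)=0$, then $f'(X)=0$.

*Proof:* Let $\Omega$ be the set of peaks, which is symmetric under conjugation. For $0<\sigma<1$ put

$$\phi_\sigma(\zeta)=\prod_{w\in\Omega}\frac{1-\bar w\zeta}{1-\sigma\bar w\zeta}.$$

These functions have real coefficients, are uniformly bounded, vanish on $\Omega$, and tend to $1$ off $\Omega$ as $\sigma\to1$.

Fix $H\in\mathbb E$ and $\sigma$. The direction $\phi_\sigma H\in\mathbb E$ is small near $\Omega$. Outside any neighborhood of $\Omega$, $|T_\infty(X)|$ stays a fixed amount below its maximum. Hence

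$$m_\infty(X,\epsilon\phi_\sigma H)\le g(X)+o(|\epsilon|).$$

Inequality (4), with $\tau>0$ and both signs of $\epsilon$, gives $f'(X)(\phi_\sigma H)=0$. Dominated convergence as $\sigma\to1$ gives $f'(X)H=0$. ■

In this setting, consider a qualified rational controller with finitely many peaks which is not stationary for the H₂ criterion alone. It has $\theta<0$, however large its order, and by (9) a trial point at a sufficiently high level improves it. Criticality at free order is thus a stronger requirement than criticality at fixed order.

## VII. Conclusion

Smoothing the point of linearization extends the convergence theorem of [1] to weak limits of bounded, uniformly stable sequences of structured controllers of unbounded order. For decentralized control under (R) and the conditions of Theorem 2 or 3, these bounds hold automatically, and the limits satisfy global conditions for each station.

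The results concern Algorithm 1 above rather than the unmodified method of [1]. They do not assert convergence of the whole sequence or joint local minimality. The order bounds are worst-case estimates, and the method has not been tested numerically.

## References

[1] P. Apkarian, D. Noll, and A. Rondepierre. Nonsmooth optimization algorithm for mixed H₂/H∞ synthesis. *Proc. IEEE Conference on Decision and Control*, 2007.

[2] E. Polak. *Optimization: Algorithms and Consistent Approximations*. Springer, 1997.

[3] A. Megretski. On the order of optimal controllers in the mixed H₂/H∞ control. *Proc. IEEE Conference on Decision and Control*, 1994.

[4] P. Apkarian, D. Noll, and A. Rondepierre. Mixed H₂/H∞ control via nonsmooth optimization. *SIAM J. Control Optim.*, 47(3):1516–1546, 2008.

[5] P. Apkarian and D. Noll. Structured H∞ control of infinite dimensional systems. arXiv:1707.02052.

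[6] P. Apkarian, D. Noll, and L. Ravanbod. Non-smooth optimization for robust control of infinite-dimensional systems. arXiv:1804.11320.

[7] Z. Jia and B. Grimmer. First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. arXiv:2212.00927.

[8] E. Polak and S. E. Salcudean. On the design of linear multivariable feedback systems via constrained nondifferentiable optimization in H∞ spaces. *IEEE Trans. Automat. Control*, 34, 1989.

[9] M. Sznaier. An exact solution to general SISO mixed H₂/H∞ problems via convex optimization. *IEEE Trans. Automat. Control*, 39, 1994.

[10] C. Scherer. Multiobjective H₂/H∞ control. *IEEE Trans. Automat. Control*, 40:1054–1062, 1995.

[11] M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control*, 51, 2006.

[12] X. Guo and B. Hu. Global convergence of direct policy search for state-feedback H∞ robust control: a revisit of nonsmooth synthesis with Goldstein subdifferential. arXiv:2210.11577.

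[13] A. Soleymani and P. Jaillet. Algorithmic optimality guarantees for nonsmooth H∞ output-feedback policy search. arXiv:2609.06197.

[14] C.-F. Pai, Y. Watanabe, Y. Tang, and Y. Zheng. Policy optimization of mixed H₂/H∞ control: benign nonconvexity and global optimality. arXiv:2603.04843.

[15] D. Sourlas and V. Manousiouthakis. Best achievable decentralized performance. *IEEE Trans. Automat. Control*, 40, 1995.

[16] J. W. Helton and O. Merino. *Classical Control Using H∞ Methods*. SIAM, 1998.

[17] R. Radner. Team decision problems. *Ann. Math. Statist.*, 33, 1962.

[18] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[19] K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

[20] D. Sarason. Local Dirichlet spaces as de Branges–Rovnyak spaces. *Proc. Amer. Math. Soc.*, 125, 1997.
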